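# Proper Learning from Random Counterexamples: The Query Complexity of Halfspaces under an Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider learning a halfspace in $\mathbb R^d$ from a teacher who answers each proposed classifier with a misclassified point, drawn at random from an unknown distribution. If arbitrary classifiers may be proposed, $d\cdot\mathrm{polylog}(1/\epsilon)$ queries are known to suffice for error $\epsilon$. We determine the cost when every query must itself be a halfspace. For fixed $d$ and distributions with a density, it is $(\log\frac1\epsilon)^{\lceil d/2\rceil}$, up to powers of $\log\log\frac1\epsilon$. For $d$ between $\log\frac1\epsilon$ and a small power of $1/\epsilon$, it is $\exp\big(\Theta(\sqrt{\log d\,\log(1/\epsilon)})\big)$. In particular, no bound polynomial in $d$ and $\log\frac1\epsilon$ is possible. The lower bounds persist if the final classifier is unrestricted and $\epsilon^{-0.99}$ labeled examples are supplied for free. The upper bound in fixed dimension rests on a geometric theorem about convex sets that avoid finitely many flats of codimension two.

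## 1 Introduction

Consider the learning problem

$$\text{find } w\in\mathbb R^{d+1}\quad\text{such that}\quad \mathrm{err}(w)=\mathcal D\{x: h_w(x)\ne h_{w^*}(x)\}\le\epsilon, \tag{1}$$

where $h_w(x)=+1$ if $w'(x,1)\ge0$ and $h_w(x)=-1$ otherwise. Both the target $w^*$ and the distribution $\mathcal D$ on $\mathbb R^d$ are unknown. The learner proposes a classifier and receives one of its mistakes, drawn from $\mathcal D$ conditioned on the error region. *We require the queries to be proper, meaning that each proposed classifier is a halfspace, and we assume no margin.*

This is Angluin's equivalence query model [Ang88] with random counterexamples. It describes a deployed linear model that is revised as failures are reported. It also describes constraint generation, since each example is a linear constraint on $w$ and the teacher returns a random violated constraint.

When $\mathcal D$ is known, random counterexamples are very informative. Angluin and Dohrn [AD17] learn any finite class $\mathcal H$ with $O(\log|\mathcal H|)$ proper queries in expectation, which is $O(d\log n)$ for halfspaces on $n$ known points. Bounds in terms of the Littlestone dimension were given by Chase, Freitag and Reyzin [CFR24], and for more general teachers by Braverman et al. [BLM+26]. Halfspaces over $\mathbb R^d$, however, have infinite Littlestone dimension. Cutting-plane learners [MT94] need no knowledge of $\mathcal D$, but their cost grows with the bit length of the data.

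When $\mathcal D$ is unknown, Głuch and Urbanke [GU21] learn any class of VC dimension $d$ with $O(d\log^9\frac1\epsilon)$ queries, an exponential improvement over i.i.d. sampling. Their queries are improper. Braverman et al. [BLM+26, Section 5] point to this result when they raise the tradeoff between equivalence queries and samples from $\mathcal D$ as a direction for research. For proper queries, the best margin-free bound that we know of is of order $d/\epsilon$, obtained by simulating i.i.d. sampling. In linear programming, polylogarithmic lower bounds are known for one particular rule that uses random violated constraints, the Random-Edge simplex method [GST+03, Mil18]. They say nothing about general algorithms.

This leaves three questions. Does the exponential improvement survive for proper queries? Can it be achieved with polynomial dependence on $d$? Can a moderate sample from $\mathcal D$ substitute for knowing $\mathcal D$?

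We answer all three for halfspaces. Let $q(d,\epsilon)$ be the least number of proper queries with which (1) can be solved, with probability $2/3$, for every target and every $\mathcal D$ that has a density. Our contributions are as follows.

**(i)** We give two proper learners. The first uses $O_d(\log^{\lceil d/2\rceil}\frac1\epsilon)$ queries. It follows the prune-and-search scheme of Megiddo [Meg84] and Meiser [Mei93], but each level of its recursion lowers the dimension by two. The second uses $\mathrm{poly}(d)\exp(O(\sqrt{\log (d+3)\log(1/\epsilon)}))$ queries on every distribution.

**(ii)** We prove matching lower bounds for all randomized learners; see Table 1. The dependence on $\epsilon$ is thus polylogarithmic in each dimension, but the exponent must grow with the dimension.

**(iii)** We show that the difficulty lies in the queries alone. The lower bounds allow an arbitrary final classifier. Giving the learner $n_0$ labeled examples only replaces $\epsilon$ by $n_0\epsilon$ in them.

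| | Fixed $d$ | $\log\frac1\epsilon\le d\le\epsilon^{-1/64}$ |
|---|---|---|
| Improper queries [GU21] | $O_d(\log^9\frac1\epsilon)$ | $O(d\log^9\frac1\epsilon)$ |
| Proper queries, upper bound | $O_d\big(\log^{\lceil d/2\rceil}\frac1\epsilon\big)$ | $\exp\big(O(\sqrt{\log d\log(1/\epsilon)})\big)$ |
| Proper queries, lower bound | $\Omega_d\Big(\big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\big)^{\lceil d/2\rceil}\Big)$ | $\exp\big(\Omega(\sqrt{\log d\log(1/\epsilon)})\big)$ |

*Table 1: Number of random counterexamples needed to learn a halfspace under an unknown distribution.*

Section 2 describes the algorithms and Section 3 analyzes them. Section 4 proves the lower bounds and compares the two sides. Section 5 concludes.

**Notations.** Logarithms are natural, $[k]=\{1,\dots,k\}$, and $w'$ is the transpose of $w$. A *flat* is an affine subspace, and $\operatorname{conv}W$ is the convex hull of $W$. The error region of $h_w$ is $E(w)$. Constants in $O_d$ and $\Omega_d$ may depend on $d$. For a sequence of sets we write $A_{\le n}$ and $A_{>n}$ for the corresponding unions. We take $\epsilon,\delta\in(0,1/2]$. Since $h_0=h_{(0,\dots,0,1)}$, we may assume $w^*\neq0$.

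## 2 Learning Algorithms with Proper Queries

The learner has access to a *Counterexample Oracle* ($\mathcal{CO}$) that behaves as follows.

- Given $w$ with $\mathrm{err}(w)>0$, it returns $(x,h_{w^*}(x))$, where $x$ is a fresh draw from $\mathcal D(\cdot\mid E(w))$.
- Given $w$ with $\mathrm{err}(w)=0$, it says so. Our algorithms then stop and output $w$.

An example $(x,y)$ defines the *constraint* $\{w: y\,w'(x,1)\ge0\}$. We denote by $\mathcal X$ the intersection of all constraints received so far. It is a convex cone that contains $w^*$.

Algorithm 1 uses integers $s,m,T$, and a finite family $\mathcal F(P)$ of flats attached to each polytope $P$. The family and the integer $s$ come from Theorem 1 below.

> **Algorithm 1: Polyhedral Pruning Method**
>
> Fix a simplex in $\mathbb R^{d+1}$ with the origin in its interior. For each of its $d+2$ facets, call $\mathrm{Clear}(\Lambda,W)$ with the affine hull $\Lambda$ and the vertex set $W$ of the facet.
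>
> **Procedure** $\mathrm{Clear}(\Lambda,W)$, for a flat $\Lambda$ and a set $W\subset\Lambda$ of at most $s$ points:
>
> If $\Lambda$ is a point, query it and return. Otherwise perform the following round $T$ times.
>
> **(1)** Query each point of $W$ exactly $m$ times. Let $P$ be the intersection of $\operatorname{conv}W$ with these $m|W|$ constraints. If $P$ is empty, return.
>
> **(2)** Form $\mathcal F(P)$ inside $\Lambda$. For each $\Lambda'\in\mathcal F(P)$, call $\mathrm{Clear}(\Lambda',W')$, where $W'$ is the vertex set of a simplex in $\Lambda'$ that contains $\Lambda'\cap P$.
>
> **(3)** If $P\cap\mathcal X$ is empty, return. Otherwise replace $W$ by at most $s$ vertices of $P$ whose convex hull contains $P\cap\mathcal X$.
>
> If all $T$ rounds are completed, halt the whole algorithm and output any point of $W$.

Step (1) replaces the unknown feasible set by the polyhedron of a batch of sampled constraints, as in [Cla95, WCLG15]. It reduces the error at every vertex, but it creates many vertices. Steps (2) and (3) bring their number back to $s$.

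For the second algorithm, recall Radon's theorem: any $d+3$ points of $\mathbb R^{d+1}$ can be split into two groups whose convex hulls meet. A common point of the two hulls is a *Radon point*.

> **Algorithm 2: Recursive Radon Method**
>
> Output $\mathrm{Learn}(T)$, where $\mathrm{Learn}(0)$ returns any $w$ that correctly classifies all examples received so far, and $\mathrm{Learn}(t)$ for $t\ge1$ proceeds as follows.
>
> **(1)** For $i=1,\dots,d+3$, set $w_i=\mathrm{Learn}(t-1)$ and then query $w_i$ exactly $m$ times.
>
> **(2)** Return a Radon point of $w_1,\dots,w_{d+3}$.

This is a recursion in the style of Schapire's boosting [Sch90], with iterated Radon points [CEM+96, KBMG17] in place of majority votes. The use of Helly-type properties to keep a vote proper also appears in [BHMZ20].

## 3 Upper Bounds on the Number of Queries

The analysis of Algorithm 1 uses the following assumption, which rules out ties. It holds whenever $\mathcal D$ has a density.

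**Assumption 1.** Every hyperplane in $\mathbb R^d$ has $\mathcal D$-measure zero.

We also use the *net theorem* [HW87, BEHW89]. For a family of sets of VC dimension at most $v$ and $\eta,\delta\in(0,1/2]$, a sample of
$$O\big((v\log(1/\eta)+\log(1/\delta))/\eta\big)$$
independent points meets every member of probability at least $\eta$, except with probability $\delta$. Such a sample is an *$\eta$-net*. All our families are defined by halfspaces, so the usual measurability conditions hold.

### 3.1 Polytope Simplification and Query Bounds

A convex subset of a polytope may come close to all of its vertices, in which case no small set of vertices encloses it. Our first theorem shows that boundedly many flats of codimension two detect this situation, whatever the shape of the polytope.

**Theorem 1 (Simplification).** *For all $j,n\ge1$ there are integers $s(j)$ and $F(j,n)$ with the following property. Every polytope $P\subset\mathbb R^j$ with at most $n$ vertices has a family $\mathcal F(P)$ of at most $F(j,n)$ flats of dimension $j-2$ such that every convex set $K\subseteq P$ that misses all these flats lies in the convex hull of at most $s(j)$ vertices of $P$. For $j=1$ the family is empty.*

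The point is that $s(j)$ does not depend on $n$. With hyperplanes in place of these flats, the statement would follow from a triangulation of $P$. Piercing by flats of codimension two is more delicate. For example, there are no weak nets for lines and convex sets in $\mathbb R^3$ [CGH22].

**Theorem 2 (Fixed Dimension).** *Let Assumption 1 hold. For suitable $s,m,T$, Algorithm 1 solves (1) with probability at least $1-\delta$ using $O_d\big(\log^{\lceil d/2\rceil}\frac1{\epsilon\delta}\big)$ queries.*

The constant in Theorem 2 grows very quickly with $d$. The next bound is the useful one in high dimension.

**Theorem 3 (Arbitrary Dimension).** *For suitable $m,T$ and every distribution $\mathcal D$, Algorithm 2 solves (1) with probability at least $1-\delta$ using*
$$O\Big(d^3\big(d\log\tfrac{2d}\epsilon+\log\tfrac1\delta\big)\exp\Big(2\sqrt{\log(d+3)\log(1/\epsilon)}\Big)\Big)$$
*queries.*

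### 3.2 Proofs of Theorems 1, 2 and 3

We first construct the flats. They compare suitably rescaled affine functions, as do the generalized comparison queries of [KLM18].

**Lemma 1 (Piercing).** *For each $j\ge2$ there is an integer $t=t(j)$ with the following property. Every finite set $\mathcal G$ of nonconstant affine functions on $\mathbb R^j$ has a family $\mathcal F$ of $(j-2)$-dimensional flats, of size bounded in terms of $j$ and $|\mathcal G|$, such that $\operatorname{conv}\{p_1,\dots,p_t\}$ meets a member of $\mathcal F$ whenever there are $g_1,\dots,g_t\in\mathcal G$ with*
$$g_i(p_i)<0\le g_i(p_l)\qquad\text{for all } i\ne l. \tag{2}$$

*Proof.* For each set of $j+2$ functions in $\mathcal G$, fix a nontrivial linear relation $\sum_g\alpha_gg=0$. Let $\mathcal R$ consist of $0$ and all numbers $2^i|\alpha_g/\alpha_{\bar g}|$, where $\alpha_g,\alpha_{\bar g}$ are nonzero coefficients of one relation and $i$ is an integer with $|i|\le j$. Let $\mathcal F$ consist of those sets
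$$\{p:\ g(p)=\rho\,\bar g(p),\ \ \tilde g(p)=\tilde\rho\,\bar g(p)\},\qquad g,\bar g,\tilde g\in\mathcal G,\quad\rho,\tilde\rho\in\mathcal R,$$
that have dimension $j-2$.

Call two functions that are positive at $p$ *calibrated at $p$* if each of their two ratios at $p$ lies in $[\rho,2\rho]$ for some $\rho\in\mathcal R$. We claim that

$$\text{any } j+2 \text{ functions of }\mathcal G\text{ that are positive at } p\text{ contain a pair calibrated at }p. \tag{3}$$

Indeed, the largest of the numbers $|\alpha_g|g(p)$ is at most the sum of the others. The two largest are therefore positive and within a factor $j+1\le2^j$ of each other, which gives (3).

By Ramsey's theorem there is $t_0$ such that every two-coloring of the triples of $[t_0]$ has a monochromatic set of size $j+3$. Put $t=2t_0+1$ and suppose that (2) holds. No $g_i$ is a positive multiple of another, so each zero set belongs to at most two of them. After renumbering the first $2t_0$ indices, $g_1,\dots,g_{t_0}$ have distinct zero sets.

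For $i\le t_0$, let $z_i$ be the point of the segment $[p_t,p_i]$ at which $g_i$ vanishes. Then $g_l(z_i)\ge0$ for all $l\le t_0$. If $g_l(z_i)=0$ for some $l\ne i$, then $z_i$ lies in the flat $\{g_i=g_l=0\}\in\mathcal F$, and we are done. So assume that $g_l(z_i)>0$ whenever $l\ne i$.

Color a triple $a<b<c$ red if $g_b,g_c$ are calibrated at $z_a$, and blue otherwise. Take a monochromatic set of size $j+3$. Applying (3) at the point with the smallest index shows that the color is red. Let $c$ be the largest index. Applying (3) at $z_c$ gives indices $a<b<c$ in the set such that $g_a,g_b$ are calibrated at $z_c$. Hence there are positive $\rho,\tilde\rho\in\mathcal R$ with
$$\alpha=\frac{g_a(z_c)}{\rho\,g_b(z_c)}\in[1,2],\qquad\beta=\frac{g_c(z_a)}{\tilde\rho\,g_b(z_a)}\in[1,2].$$

Consider the affine map $\psi=(g_a/\rho,\ g_b,\ g_c/\tilde\rho)$. The vectors $\psi(z_c)$ and $\psi(z_a)$ are positive multiples of $(\alpha,1,0)$ and $(0,1,\beta)$, and $\psi(z_b)=(\gamma,0,\tilde\gamma)$ with $\gamma,\tilde\gamma>0$. For $\lambda$ in the nonempty interval $[1-1/\beta,\,1/\alpha]\subseteq[0,1]$, the vector
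$$(1,1,1)-\lambda(\alpha,1,0)-(1-\lambda)(0,1,\beta)=\big(1-\lambda\alpha,\ 0,\ 1-(1-\lambda)\beta\big)$$
is nonnegative. Its last coordinate vanishes at the left endpoint and its first coordinate vanishes at the right endpoint. For some $\lambda$ it is therefore a nonnegative multiple of $\psi(z_b)$.

Thus $(1,1,1)$ is a nonnegative combination of $\psi(z_a),\psi(z_b),\psi(z_c)$. Normalizing the coefficients gives a point of the triangle $z_az_bz_c$ at which $g_a=\rho g_b$ and $g_c=\tilde\rho g_b$.

It remains to check the dimension of this flat. A $3\times3$ matrix with zero diagonal and positive entries elsewhere has positive determinant, so $g_a,g_b,g_c$ are linearly independent. The two equations are then independent and have a common solution, so they define a flat of dimension $j-2$. $\square$

The next proof combines Lemma 1 with duality and nets, a technique from [AK92] and from Clarkson's work on polytope covering [Cla93].

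**Proof of Theorem 1.** For $j=1$ take $s(1)=2$. Let $j\ge2$, and let $V$ be the vertex set of $P$. For each nonempty $W\subseteq V$, describe $\operatorname{conv}W$ by a minimum number of inequalities $g\ge0$, and collect all these functions in $\mathcal G$. Its size is bounded in terms of $j$ and $n$. Let $\mathcal F(P)$ be the family given by Lemma 1.

Let $K\subseteq P$ be convex and miss all the flats. Let $\mathcal G_K$ be the set of $g\in\mathcal G$ that are negative at some point $p_g\in K$. It suffices to find a small nonempty $W\subseteq V$ such that every $g\in\mathcal G_K$ is negative at some point of $W$. No inequality describing $\operatorname{conv}W$ can then belong to $\mathcal G_K$, so $K\subseteq\operatorname{conv}W$. We may assume that $\mathcal G_K$ is nonempty.

Put $\eta=1/((j+1)t^2)$. We claim that for every distribution $\nu$ on $\mathcal G_K$, some $v\in V$ satisfies $\nu\{g:g(v)<0\}\ge\eta$. If not, Carathéodory's theorem gives $\nu\{g:g(p)<0\}<1/t^2$ for every $p\in P$. Draw $g_1,\dots,g_t$ independently from $\nu$ and let $p_i=p_{g_i}$. By a union bound, (2) holds with positive probability. Lemma 1 then shows that $K$ meets a flat, a contradiction.

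By the minimax theorem, there is a distribution on $V$ under which every set $\{v:g(v)<0\}$ with $g\in\mathcal G_K$ has probability at least $\eta$. These sets have VC dimension at most $j+1$. The net theorem provides $W$, of a size that depends only on $j$. $\square$

**Proof of Theorem 2.** Let $s=\max\{d+1,s(1),\dots,s(d)\}$ and $\eta=1/(4s^2)$. Let $m$ be the sample size that yields an $\eta$-net in VC dimension $d+1$ with failure probability $\eta$. The number of vertices of each polytope $P$ is bounded in terms of $d$. Hence $|\mathcal F(P)|\le F$ for some $F\ge1$ that depends only on $d$.

All flats used by the algorithm avoid the origin. For $w\ne0$, Assumption 1 shows that $E(w)$ agrees up to a null set with
$$E^\circ(w)=\{x:h_{w^*}(x)\,w'(x,1)<0\}.$$
These sets have VC dimension at most $d+1$, and
$$E^\circ(w)\subseteq\bigcup_{v\in W}E^\circ(v)\qquad\text{for all }w\in\operatorname{conv}W. \tag{4}$$

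(a) *The algorithm is well defined and produces an output.* We show by induction on $\dim\Lambda$ that, almost surely, $\mathrm{Clear}(\Lambda,W_0)$ returns only when $\operatorname{conv}W_0\cap\mathcal X=\emptyset$.

In dimension zero, the counterexample excludes the queried point. In higher dimension, the convex set $P\cap\mathcal X$ misses all flats of $\mathcal F(P)$ after step (2), by induction. Theorem 1 therefore makes step (3) possible. Each round preserves the inclusion $\operatorname{conv}W_0\cap\mathcal X\subseteq\operatorname{conv}W$, and the claim follows.

Some facet of the initial simplex contains a positive multiple of $w^*$, and the call for that facet cannot return. So the algorithm halts with an output.

(b) *The output is accurate.* Fix a call of positive dimension. Let $\Phi_t=\sum_{v\in W}\mathrm{err}(v)$ after $t$ rounds, with $\Phi_t=0$ if the call does not complete $t$ rounds.

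With conditional probability at least $1-s\eta$, the batch drawn for each $v\in W$ in the next round is an $\eta$-net for $\mathcal D(\cdot\mid E^\circ(v))$. In that case every $w\in P$ satisfies $\mathcal D(E^\circ(w)\cap E^\circ(v))\le\eta\,\mathrm{err}(v)$, so (4) gives $\mathrm{err}(w)\le\eta\Phi_t$. In any case, (4) gives $\mathrm{err}(w)\le\Phi_t$. The new set $W$ consists of at most $s$ points of $P$, and therefore
$$\mathbf E[\Phi_{t+1}\mid\text{past}]\le(s\eta+s^2\eta)\Phi_t\le\Phi_t/2 .$$

By Markov's inequality, the call outputs a point of error greater than $\epsilon$ with probability at most $s2^{-T}/\epsilon$. There are at most $(d+2)^2(FT)^d$ calls. Some $T=O_d(\log\frac1{\epsilon\delta})$ thus makes the total failure probability at most $\delta$.

(c) *Counting queries.* Let $q_j$ be the largest number of queries made by a call in dimension $j$. Then $q_0=1$, $q_1\le Tsm$, and $q_j\le T(sm+Fq_{j-2})$. Hence $(d+2)q_d=O_d(T^{\lceil d/2\rceil})$. $\square$

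**Proof of Theorem 3.** Put
$$b=d+3,\qquad T=\Big\lceil\sqrt{\log(1/\epsilon)/\log b}\Big\rceil,\qquad B=\epsilon^{-1/T},\qquad\eta=\frac1{b^2B}.$$
The algorithm draws at most $2b^T$ batches. The sets $E(w)$ have VC dimension $d+1$, and $T\log b\le2\log(b/\epsilon)$. So for some
$$m=O\big(b^2B\,(d\log\tfrac b\epsilon+\log\tfrac1\delta)\big),$$
every batch is an $\eta$-net for the distribution it is drawn from, except with total probability $\delta$. Assume that this is the case.

The vectors $w$ that classify a given example correctly form a convex set. If a Radon point errs on an example, then some $w_i$ in each of the two groups errs on it. The output $w$ of $\mathrm{Learn}(t)$ therefore satisfies
$$E(w)\subseteq\bigcup_{i<l}\big(E(w_i)\cap E(w_l)\big).$$

By induction, the output of every call is correct on all examples received before that call began. For $i<l$, the vector $w_l$ is thus correct on the batch drawn from $E(w_i)$, and $\mathcal D(E(w_i)\cap E(w_l))\le\eta\,\mathrm{err}(w_i)$. It follows that $\mathrm{err}(w)\le B^{-1}\max_i\mathrm{err}(w_i)$, and the final error is at most $B^{-T}=\epsilon$.

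The number of queries is at most $2b^Tm$. Both $B$ and $b^{T-1}$ are at most $\exp\sqrt{\log b\log(1/\epsilon)}$, which gives the bound. $\square$

## 4 Lower Bounds on the Number of Queries

We now show that neither algorithm can be substantially improved in its regime.

**Theorem 4 (Lower Bound).** *Let $d,r,n_0\ge1$ and $L\ge2$ be integers such that one of the following holds:*

*(a) $r=\lceil d/2\rceil$ and $n_0\epsilon\le(2L)^{-30r^2L}$;*

*(b) $d\ge2rL$ and $n_0\epsilon\le d^{-64r^2}$.*

*Consider a randomized learner that receives $n_0$ i.i.d. labeled examples, makes at most $L^r$ proper queries, and outputs an arbitrary measurable classifier. Then there are a target halfspace and a distribution with a density on which its error exceeds $\epsilon$ with probability at least $2/5$.*

We build a long sequence of secrets that the learner can discover only one at a time. The obvious way to hide a constraint is to give it much less probability than an earlier one. This allows only about $\log\frac1\epsilon$ secrets. To go further, we reuse the same range of probabilities many times, by keeping future constraints satisfied until the learner is ready for them.

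### 4.1 Chains of Constraints

In this section a *constraint* is an affine function $g$ on $\mathbb R^d$, standing for the inequality $g\ge0$, together with a nonnegative integer *rank*. Smaller rank will mean larger probability.

We say that a set $A$ of constraints *masks* a set $B$ at a point $z$ if there is $g\in A$ with $g(z)<0$ such that every member of $B$ of rank at most $\operatorname{rank}(g)$ is positive at $z$.

Fix an integer $k\ge2$. An *$(N,H,\theta)$-chain* in $\mathbb R^d$ consists of independent uniform *secrets* $\sigma_1,\dots,\sigma_N\in[k]$ and finite *blocks* $A_0,\dots,A_N$ of constraints. The block $A_n$ is determined by $\sigma_1,\dots,\sigma_n$, and the following conditions hold.

- **(C1)** All ranks are at most $H$. The constraints of rank $0$ are the $2d$ *box constraints* $1\pm z_l$, and they belong to $A_0$.
- **(C2)** For each value $\sigma$ of the secrets, all constraints are positive at some point $z^*(\sigma)$.
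- **(C3)** For all $n<N$, all values of $\sigma_1,\dots,\sigma_n$ and all $z\in\mathbb R^d$, the set $A_{\le n+1}$ masks $A_{>n+1}$ at $z$ with probability at least $1-\theta$ over the remaining secrets.

**Remark (uniform margin).** At each $z$, condition (C3) is witnessed by finitely many strict inequalities, which hold with some margin on a neighborhood of $z$. On any compact set there is therefore a single $\zeta>0$ such that (C3) holds with "negative" strengthened to "less than $-\zeta$" and "positive" strengthened to "greater than $\zeta$".

The next lemma is a progress argument of the kind used for oracle lower bounds in optimization [Nem94].

**Lemma 2.** *Let $d,N\ge1$. Suppose there is an $(N,H,\theta)$-chain in $\mathbb R^d$ with fewer than $C$ constraints and $N\theta\le1/20$. Let $R=40NC$. Then every learner with $n_0$ examples and at most $N$ proper queries has error greater than $R^{-H-2}/n_0$, with probability at least $2/5$, on some instance with a density.*

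*Proof.* Draw the secrets and an independent uniform sign $\xi$. Add the constraint $\xi\,(z_1-z_1^*(\sigma))$, of rank $H+1$, as an extra block $A_{N+1}$. For either sign, all constraints are positive at some point $\hat z$. Let $w^*$ be the unit vector in the direction of $(\hat z,1)$. Condition (C3) still holds for $n<N$, since the new constraint has the largest rank.

Write each constraint as $g(z)=a'(z,1)$, and evaluate it at a unit vector $w\in\mathbb R^{d+1}$ as $a'w$. If $w_{d+1}>0$, then (C3) holds at $w$ by scaling. If $w_{d+1}\le0$, a box constraint is negative at $w$, so (C3) holds there too. The argument of the remark gives a uniform margin $\zeta$ on the sphere. Choose $\varrho>0$ smaller than $\zeta$ and smaller than all of the finitely many possible values of $a'w^*$.

Replace each $a$ by a *cloud*, the uniform distribution on the ball of radius $\varrho$ around $a$. Convert a vector $\tilde a$ from a cloud into the example
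$$x=(\tilde a_1,\dots,\tilde a_d)/\tilde a_{d+1},\qquad y=\operatorname{sign}\tilde a_{d+1}.$$
Then $x$ has a density and $y=h_{w^*}(x)$. Up to a null set, $h_w$ errs on the example exactly when $\tilde a'w<0$. Give weight $n_0$ to each cloud of rank $0$ and weight $R^{-e}$ to each cloud of rank $e\ge1$. Let $\mathcal D$ be the distribution of $x$ under the normalized mixture.

We compare the real interaction with an ideal one. In the ideal interaction, the $n_0$ initial examples come from the clouds of rank $0$ only, and query $n+1$ is answered as if only the clouds of $A_{\le n+1}$ existed. Query $n+1$ then depends on the secrets only through $\sigma_1,\dots,\sigma_n$. Hence masking with margin $\zeta$ holds at this query with probability at least $1-\theta$.

When it holds, the query errs on an entire cloud of $A_{\le n+1}$. Every cloud of $A_{>n+1}$ on which it errs at all is lighter than this one by a factor of at least $R$. The real and ideal answers are then within total variation distance $C/R$. The two initial samples are also within distance $C/R$. Coupling step by step, the two interactions coincide except with probability
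$$N\theta+(N+1)C/R\le1/10 .$$

Given the secrets, the ideal output is independent of $\xi$. Changing $\xi$ preserves the distribution of $x$ in the last cloud and reverses its labels. So with probability at least $1/2$, the ideal output errs on at least half of that cloud. The real output does so with probability at least $2/5$, and its error is then at least
$$\frac{R^{-H-1}}{2n_0C}>\frac{R^{-H-2}}{n_0}.$$
By averaging, the same holds for some fixed $\sigma$ and $\xi$. $\square$

### 4.2 Construction of Long Chains

We run $L$ copies of a chain in succession, using $D$ auxiliary variables to switch them on. Copy $i$ has its ranks shifted according to an offset $e_i$. There are two ways to do this:

$$\text{narrow: } D=2,\ e_i=i;\qquad\qquad\text{wide: } D=2L,\ e_i=1.$$

The narrow construction attaches one polygon at each level of the recursion, much as deformed products of polytopes do [AZ99].

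**Lemma 3 (Switches).** *Let $\kappa\in(0,1)$. In either case there are affine functions on $\mathbb R^D$, depending on $\tau\in[k]^L$, of three kinds:*

- *sets $\Sigma_1,\dots,\Sigma_L$ of shields, $kL$ in total, where $\Sigma_i$ is determined by $\tau_1,\dots,\tau_{i-1}$, and is empty for $i>1$ in the wide case;*
- *switches $S_1,\dots,S_L$, where $S_i$ is determined by $\tau_1,\dots,\tau_i$;*
- *clues $c_1,\dots,c_L$, where $c_i$ is determined by $\tau_1,\dots,\tau_i$ and has rank $e_i$.*

*Call $p\in[-1,1]^D$ $i$-admissible if all shields in $\Sigma_{\le i}$ are nonnegative at $p$. Then the following hold.*

*(a) All shields and clues are positive at some point of $(-1,1)^D$.*

*(b) If $p$ is $i$-admissible, then $S_i(p)\ge0$. If moreover $S_i(p)>\kappa$, then $\{c_1,\dots,c_i\}$ masks $\{c_{i+1},\dots,c_L\}$ at $p$.*

*(c) Fix $\tau_1,\dots,\tau_{i-1}$ and an $i$-admissible $p$. For all but at most two values of $\tau_i$, and for all $\tau_{i+1},\dots,\tau_L$, we have $S_l(p)>1$ for every $l\ge i$, and all shields in $\Sigma_{>i}$ are positive at $p$.*

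*Proof.* We use the tangents of a parabola,
$$\ell_u(x,y)=y-2ux+u^2=(y-x^2)+(x-u)^2 .$$
Suppose that $\ell_u(p)\ge0$ for all $u$ in an arithmetic progression of step $\lambda$. Then

$$\ell_u(p)\le\lambda^2/2\quad\text{for at most two } u\text{ in the progression.} \tag{5}$$

Indeed, $\ell_u(p)$ is a monic quadratic in $u$. Three such values $u<v<\bar u$ would give $\ell_v(p)\le\lambda^2/2-(v-u)(\bar u-v)<0$.

*Narrow case.* Let $\lambda_1=1/(4k)$ and $\lambda_{i+1}=\kappa\lambda_i^2/(32k)$. Let $u_0=0$ and $u_i=u_{i-1}+\tau_i\lambda_i$. Define
$$\Sigma_i=\{\ell_{u_{i-1}+a\lambda_i}:a\in[k]\},\qquad S_i=4\ell_{u_i}/\lambda_i^2,\qquad c_i=\kappa-S_i .$$
All parameters $u$ lie in $[0,1/2]$, so $|\partial\ell_u/\partial u|\le3$ on the square. A shield $\ell_u\in\Sigma_{>i}$ has $|u-u_i|\le2k\lambda_{i+1}$, and hence
$$|\ell_u-\ell_{u_i}|<\kappa\lambda_i^2/4\quad\text{on }[-1,1]^2. \tag{6}$$

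At $(u_L,u_L^2)$ all shields are nonnegative and $\ell_{u_L}=0$, so all clues are positive by (6). Increasing $y$ slightly proves (a). Part (b) holds because $\ell_{u_i}\in\Sigma_i$ and the ranks of the clues increase strictly. For (c), statement (5) gives $\ell_{u_i}(p)>\lambda_i^2/2$ for all but two values of $\tau_i$. By (6), every later shield, including each $\ell_{u_l}$ with $l>i$, then exceeds $\lambda_i^2/4$ at $p$. This proves (c).

*Wide case.* Write $p=(p_1,\dots,p_L)$ with $p_i\in\mathbb R^2$. Let $\lambda=1/(2k)$, $M=6/(\kappa\lambda^2)$ and $\beta=\kappa(M+2)^{-L}$. With $S_0=0$, define
$$\Sigma_1=\{\ell_{a\lambda}(p_i):a\in[k],\,i\in[L]\},\qquad t_i=2\ell_{\tau_i\lambda}(p_i)/\lambda^2,$$
$$S_i=t_1+\dots+t_i,\qquad c_i=\beta-t_i+MS_{i-1}.$$

At the point with $p_i=(\tau_i\lambda,\tau_i^2\lambda^2)$ for all $i$, the shields are nonnegative and every clue equals $\beta$. Increasing the second coordinates slightly proves (a).

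At an admissible point we have $0\le t_l\le M\kappa$ for all $l$. If $c_1,\dots,c_i\ge0$, then $S_l\le\beta+(M+1)S_{l-1}$ for $l\le i$, so $S_i\le\beta(M+2)^i\le\kappa$. Thus $S_i>\kappa$ forces one of $c_1,\dots,c_i$ to be negative. It also gives $c_l\ge\beta-M\kappa+MS_i>0$ for $l>i$. This proves (b). Finally, (5) gives $t_i>1$ for all but two values of $\tau_i$, which proves (c). $\square$

**Lemma 4 (Composition).** *In either case, an $(N,H,\theta)$-chain in $\mathbb R^j$ with at most $C$ constraints yields an*
$$\big(L(N+1),\ H+e_L+2,\ \theta+2/k\big)\text{-chain}$$
*in $\mathbb R^{j+D}$ with at most $L(C+k+1)+2(j+D)$ constraints.*

*Proof.* **Nested copies.** Choose $\rho>0$ such that, for every $\sigma$, all constraints of the given chain are positive on $z^*(\sigma)+\rho[-1,1]^j$. Take independent secret vectors $\sigma^{(1)},\dots,\sigma^{(L)}$, and define
$$\phi_1(z)=z,\qquad\phi_{i+1}(z)=\big(\phi_i(z)-z^*(\sigma^{(i)})\big)/\rho .$$
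*Copy $i$* is the given chain with secrets $\sigma^{(i)}$, composed with $\phi_i$. We multiply all its constraints by a positive constant so that they have absolute value at most $1$ on $[-1,1]^j$, for all values of the secrets.

If all constraints of copy $i+1$ are positive at $z$, then $\phi_{i+1}(z)\in(-1,1)^j$, so all constraints of copy $i$ are positive at $z$. Hence all copies are positive at a common point of $(-1,1)^j$.

There are finitely many possible maps $\phi_i$. By the remark, there is $\zeta\in(0,1)$ such that every copy satisfies (C3) with margin $\zeta$ on $[-1,1]^j$. Apply Lemma 3 with $\kappa=\zeta^{N+1}$, and put $S_0=0$.

**The new chain.** The variables are $(z,p)\in\mathbb R^j\times\mathbb R^D$. The secrets are $\sigma^{(1)},\tau_1,\sigma^{(2)},\tau_2,\dots,\sigma^{(L)},\tau_L$, in this order. The constraints are as follows.

| Constraint | Rank |
|---|---|
| box constraints in $(z,p)$ | $0$ |
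| shields in $\Sigma_i$ | $e_i$ |
| $g(z)+\zeta^{-m}S_{i-1}(p)$, for $g$ in block $m$ of copy $i$ | $e_i+1+\operatorname{rank}(g)$ |
| clue $c_i$ | $e_i+H+2$ |

We call the constraints in the third row *lifted*. They are assigned to blocks as follows.

- Block $0$ holds the box constraints, $\Sigma_1$, and lifted block $0$ of copy $1$.
- The block of the secret $\sigma^{(i)}_m$ holds lifted block $m$ of copy $i$.
- The block of $\tau_i$ holds $c_i$. If $i<L$, it also holds $\Sigma_{i+1}$ and lifted block $0$ of copy $i+1$.

Each block is determined by the secrets up to its own. The count of constraints and (C1) are immediate. For (C2), combine the common point of the copies with the point of Lemma 3(a), at which all switches are nonnegative by Lemma 3(b).

**Verification of (C3).** Fix $(z,p)$ and the first $(i-1)(N+1)+n$ secrets, where $i\in[L]$ and $0\le n\le N$. The secret $\tau_i$ is still free. Call a constraint *late* if its block comes after the block of the next secret. We must show that the late constraints are masked by the others. The late constraints are among

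- lifted blocks $m\ge n+2$ of copy $i$;
- the clues $c_l$ with $l>i$, and also $c_i$ if $n<N$;
- the shields in $\Sigma_{>i}$ and the lifted copies $l>i$.

All of these have rank greater than $e_i$. If a box constraint or a shield in $\Sigma_{\le i}$ is negative, it masks them. So assume that $z\in[-1,1]^j$ and that $p$ is $i$-admissible.

With probability at least $1-2/k$, the conclusion of Lemma 3(c) holds. Every constraint of the third kind is then positive, because a lifted constraint of copy $l>i$ is at least $-1+S_{l-1}(p)>0$. On this event only the first two kinds need to be masked. We distinguish three cases, and the fixed data determine which one occurs.

*Case 1: $n=N$.* There are no constraints of the first kind. Since $S_i(p)>1>\kappa$, Lemma 3(b) shows that $c_1,\dots,c_i$ mask the late clues.

*Case 2: $n<N$ and $S_{i-1}(p)>\zeta^{n+2}$.* For $m\ge n+2$ we have $\zeta^{-m}S_{i-1}(p)>1$, so all constraints of the first kind are positive. Also $i\ge2$ and $S_{i-1}(p)>\kappa$. By Lemma 3(b), the clues $c_1,\dots,c_{i-1}$ mask the late clues.

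*Case 3: $n<N$ and $0\le S_{i-1}(p)\le\zeta^{n+2}$.* With probability at least $1-\theta$, some constraint $g$ in a block $m\le n+1$ of copy $i$ has $g(z)<-\zeta$ and masks the blocks of that copy after $n+1$. Lifting adds at most $\zeta$ to $g$, so it stays negative. Lifting adds a nonnegative amount to the other constraints, so the positive ones stay positive. The lift of $g$ has rank at most $e_i+H+1$, which is less than the rank of every late clue. It therefore masks both kinds.

In all cases the failure probability is at most $\theta+2/k$. $\square$

**Proof of Theorem 4.** We use two starting chains. The box constraints alone form a $(0,0,0)$-chain in any dimension, including dimension zero.

On the line, let $I_0=[-1,1]$, and let $I_n$ be the $\sigma_n$-th of $k$ equal closed subintervals of $I_{n-1}$. For $n\le L$, let $A_n$ consist of the two constraints defining $I_n$, with rank $n$. A given point lies in $I_{n+1}$ for at most two values of $\sigma_{n+1}$, so this is an $(L,L,2/k)$-chain.

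In case (a) with $d$ even, apply the narrow composition $r$ times to the box chain in dimension zero. With $d$ odd, apply it $r-1$ times to the chain on the line. In case (b), apply the wide composition $r$ times to the box chain in dimension $d-2rL$. Each construction gives a chain in $\mathbb R^d$ with
$$L^r\le N=L+L^2+\dots+L^r\le(2L)^r,\qquad\theta\le2r/k .$$
We have $H\le r(L+2)$ in case (a) and $H=3r$ in case (b).

Since $N$ does not depend on $k$, we may take $k=40dN$. Then $N\theta\le1/20$. Since $k>2d$, a composition turns $C$ constraints into at most $L(C+2k)$. By induction the final chain has at most $3kN$ constraints. Lemma 2 applies with $C=4kN$, so that $R=6400\,dN^3$.

In case (a) we have $d\le2r$ and $2L\ge4$. Hence $R\le12800\,r\,(2L)^{3r}\le(2L)^{10r}$ and $H+2\le3rL$. In case (b) we have $d\ge4$ and $N\le d^r$. Hence $R\le d^{11r}$ and $H+2\le5r$. In both cases $R^{-H-2}\ge n_0\epsilon$, and Lemma 2 gives the result. $\square$

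### 4.3 Summary and Discussions

The two sides combine to give the entries of Table 1.

**Corollary 1.** *(a) For each fixed $d$ and all sufficiently small $\epsilon$,*
$$\Omega_d\Big(\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^{\lceil d/2\rceil}\Big)\le q(d,\epsilon)\le O_d\Big(\log^{\lceil d/2\rceil}\frac1\epsilon\Big).$$

*(b) If $d\ge4$ and $\log\frac1\epsilon\le d\le\epsilon^{-1/64}$, then $\log q(d,\epsilon)=\Theta\big(\sqrt{\log d\,\log(1/\epsilon)}\big)$, with absolute constants.*

*Proof.* Write $\ell=\log\frac1\epsilon$ and take $n_0=1$. Part (a) follows from Theorem 2, and from Theorem 4(a) with $L=\lfloor\ell/(30r^2\log\ell)\rfloor$.

For (b), take $r=\lfloor\frac18\sqrt{\ell/\log d}\rfloor$ and $L=\lfloor d/(2r)\rfloor$. Then $1\le r\le\sqrt d/8$ and $L\ge\sqrt d$. Theorem 4(b) gives
$$q(d,\epsilon)>d^{r/2}\ge\exp\big(\sqrt{\ell\log d}\,/32\big).$$
In this range the polynomial factor in Theorem 3 is $O(d^5)$, and $d^5\le\exp\sqrt{\ell\log d}$. This gives the upper bound. $\square$

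Taking $n_0=\lfloor\epsilon^{-0.99}\rfloor$ in Theorem 4 changes only the constants in these lower bounds and in the range of $d$. So a sample from $\mathcal D$ does not remove the obstacle, even if it is labeled and almost large enough for ordinary PAC learning.

The hard distributions have extremely small margins. This is unavoidable, since cutting-plane methods need a number of proper queries polynomial in $d$ and the logarithm of the inverse margin. The bounds of [AD17] and [GU21] hold without any margin. Theorem 4 shows that comparable margin-free bounds are impossible once the distribution is unknown and the queries are proper.

## 5 Conclusion

Random counterexamples reduce the dependence on $1/\epsilon$ exponentially even when every query must be a halfspace. The price of proper queries is paid in the exponent of $\log\frac1\epsilon$, which is exactly $\lceil d/2\rceil$ for distributions with a density. In high dimension the cost is $\exp(\Theta(\sqrt{\log d\log(1/\epsilon)}))$. At $\epsilon=e^{-d}$, for example, polynomially many improper queries suffice, while $\exp(\Theta(\sqrt{d\log d}))$ proper queries are needed.

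Three points remain open: the powers of $\log\log\frac1\epsilon$ in Corollary 1(a), the precise behavior when $d$ grows more slowly than $\log\frac1\epsilon$, and the rate in fixed dimension for distributions that violate Assumption 1. For those distributions, Theorem 3 is the only upper bound proved here.
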